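\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Km}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

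\title[Universal $L^2$-stability for holomorphic phase retrieval]
{Universal $L^2$-stability for phase retrieval at coherent states
and for circular log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that phase retrieval in a weighted Bergman space is $L^2$-locally
stable at the constant function, with constant $21$, whenever the domain is
balanced and pseudoconvex and the measure is a probability measure
$e^{-\varphi}\dd m$ with $\varphi$ circle invariant and plurisubharmonic. The
same constant works at every coherent state of every irreducible representation
of a compact connected Lie group. In these Bergman spaces every polynomial is
also a point of stability. For circle invariant log-concave measures its
stability constant is bounded in terms of the degree alone, independently of the
measure and the dimension. In particular, Cauchy wavelets of order at least
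$1/2$ do $L^2$-local stable phase retrieval on a dense set of analytic signals.
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval is the problem of recovering a vector $f$, up to a unimodular
factor, from $\abs{Tf}$, where $T$ is a linear isometry into an $L^2$ space. In
several basic cases the range of $T$ is, up to a fixed factor and conjugation, a
space of holomorphic functions. This is so for the short-time Fourier transform
(STFT) with Gaussian window, for the Cauchy wavelet transform, and for the
coherent state transforms of compact groups. Uniqueness is then immediate, and
the problem is one of stability.

\begin{definition}\label{def:stable}
A subspace $E\subseteq L^2(\mu)$ does \emph{local stable phase retrieval (SPR)
at} $F\in E$ if there is $C<\infty$ such that
\[
\inf_{\abs\lambda=1}\norm{G-\lambda F}_{\mu}
\le C\,\bigl\|\abs G-\abs F\bigr\|_{\mu}\qquad\text{for all }G\in E.
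\]
Here $\norm\cdot_\mu$ is the $L^2(\mu)$ norm. We write $C(F)$ for the best
constant.
\end{definition}

The word ``local'' refers to the fixed function $F$; the competitor $G$ is
arbitrary. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT}
recently found the first points of stability for the STFT. They proved that
$C(P)<\infty$ for each polynomial $P$ in the Fock space, and obtained a similar
result for Hermite windows. Their argument rests on the way in which the Gaussian
measure localizes monomials to annuli. In \cite[Section~3.1]{BDPRT} they ask what
the Gaussian really contributes, whether other (radial) log-concave measures
behave in the same way, whether there are analogues for wavelets and bounded
domains, and whether coherent states offer another point of view.

\smallskip
In this article we show that two properties of the Gaussian are enough: it is
invariant under a circle action, and its potential is plurisubharmonic. No
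quantitative form of either property is used. As a result, the estimates are
uniform over large classes of measures, dimensions and groups.

\subsection{History and preliminaries}
Phase retrieval with a frame or a continuous frame of an infinite-dimensional
space is never uniformly stable \cite{CCD,AG}, and $C(F)=\infty$ on a dense set
\cite{AAFG}. For holomorphic transforms, Alaifari, Daubechies, Grohs and Yin
\cite{ADGY} and Grohs and Rathmair \cite{GR} proved stability under connectivity
assumptions, with a first order Sobolev norm on the measurements. Mallat and
Waldspurger \cite{MW} proved uniqueness and a weak form of stability for Cauchy
wavelets. In the $L^2$ norm, F\"uhr and Getter \cite{FG} bound $C(F)$ from below
in terms of a Cheeger constant, and from above when the scalars are real.

The closest result to ours is \cite[Theorems~1.3 and~1.5]{BDPRT}, where the
constants may depend on the dimension and on the polynomial. Bortolotto and Ramos
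\cite{BR} later gave a complex-analytic proof of the estimate at the constant
function, in dimension one and for competitors that are squares. Both papers
treat only the Gaussian measure.

\subsubsection{Function spaces}
Let $m$ be Lebesgue measure. Given positive integers $\nu_1,\dots,\nu_d$, put
\[
\zeta\cdot z=(\zeta^{\nu_1}z_1,\dots,\zeta^{\nu_d}z_d),
\qquad \zeta\in\C,\ z\in\C^d .
\]

\begin{definition}\label{def:admissible}
A probability measure $\dd\mu=e^{-\varphi}\dd m$ on a domain
$\Omega\subseteq\C^d$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item $\Omega$ is pseudoconvex and $\varphi$ is plurisubharmonic;
\item for some choice of the $\nu_j$, we have $\zeta\cdot\Omega\subseteq\Omega$
when $\abs\zeta\le1$, and $\varphi(\zeta\cdot z)=\varphi(z)$ when $\abs\zeta=1$.
\end{enumerate}
It is \emph{circular log-concave} if, in addition, $\Omega$ and $\varphi$ are
convex and all $\nu_j=1$.
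\end{definition}

Every radial log-concave probability density is circular log-concave. So is the
uniform measure on the unit ball of any complex norm. The uniform measure on any
bounded balanced pseudoconvex domain is admissible.

The Bergman space $A^2(\mu)$ consists of the holomorphic functions on $\Omega$
that belong to $L^2(\mu)$. We let $\Pol_n(\mu)$ be the space of polynomials
$P\in A^2(\mu)$ such that $P(\zeta\cdot z)$ has degree at most $n$ in $\zeta$.
For circular log-concave $\mu$ these are all the polynomials of degree at most
$n$.

\subsection{Main results}
We begin with the constant function.

\begin{theorem}[Universal local SPR at $\mathbf 1$]\label{thm:one}
For every $d\ge1$, every admissible measure $\mu$ in $\C^d$ and every
$F\in A^2(\mu)$,
\[
\inf_{\abs\lambda=1}\norm{F-\lambda}_\mu\le 21\,\bigl\|\abs F-1\bigr\|_\mu .
\]
\end{theorem}

The best universal constant is larger than $4$; see Section~\ref{sec:sharp}. The
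class of admissible measures is large enough to contain the coherent state
transforms of all compact connected Lie groups \cite{Per}.

\begin{theorem}[Universal local SPR at coherent states]\label{thm:coherent}
Let $(\pi,V)$ be an irreducible unitary representation of a compact connected
Lie group $K$, and let $v$ be a unit highest weight vector. Define the isometry
$T\colon V\to L^2(K)$, with Haar probability measure on $K$, by
\[
Tf(k)=\sqrt{\dim V}\,\langle f,\pi(k)v\rangle .
\]
Then for every coherent state $f_0=\pi(k_0)v$ and every $f\in V$,
\[
\inf_{\abs\lambda=1}\norm{f-\lambda f_0}
\le 21\,\bigl\|\abs{Tf}-\abs{Tf_0}\bigr\|_{L^2(K)} .
\]
\end{theorem}

Since $V$ is finite-dimensional, the content of this theorem is that the constant
depends on neither $K$ nor $\pi$. It covers spin coherent states of any spin,
Slater determinants with any number of particles and orbitals, and pure fermionic
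Gaussian states. The norm on the right is the Hellinger distance between the
outcome distributions of a single fixed quantum measurement. Up to an absolute
factor, this measurement therefore separates a coherent state from any other pure
state as well as any measurement can.

\smallskip
Our third result allows the reference function to have zeros.

\begin{theorem}[Local SPR at all polynomials]\label{thm:poly}
Let $\mu$ be an admissible measure in $\C^d$ and let $n\ge0$.
\begin{enumerate}[(a)]
\item There is $M=M(\mu,n)<\infty$ such that, for all $P\in\Pol_n(\mu)$ and all
$G\in A^2(\mu)$,
\[
\inf_{\abs\lambda=1}\norm{G-\lambda P}_\mu\le M\,\bigl\|\abs G-\abs P\bigr\|_\mu .
\]
\item If $\mu$ is circular log-concave, one may take $M=M(n)$, independent of
$\mu$ and $d$.
\end{enumerate}
\end{theorem}

This answers the question of \cite{BDPRT} for radial log-concave measures, and
their question on bounded domains for all balanced pseudoconvex ones. The
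constant $M(n)$ comes from a compactness argument on the unit circle and is not
explicit.

For wavelets, let $L^2_+(\R)$ be the space of functions with spectrum in
$[0,\infty)$. The Cauchy wavelet of order $\beta>0$ and its transform are given
by
\[
\widehat\psi(\xi)=c_\beta\,\xi^\beta e^{-\xi}\mathbf 1_{\xi>0},\qquad
\mathcal W_\beta f(x,y)=y^{-1/2}\int_\R f(t)\,
\overline{\psi\Bigl(\frac{t-x}y\Bigr)}\dd t .
\]
We choose $c_\beta$ so that $\mathcal W_\beta$ is an isometry from $L^2_+(\R)$
into $L^2(y^{-2}\dd x\dd y)$.

\begin{corollary}[Cauchy wavelets]\label{cor:wavelet}
Let $\beta\ge1/2$ and $\widehat f(\xi)=Q(\xi)\widehat\psi(\xi)$, where $Q$ is a
polynomial of degree at most $n$. Then for every $g\in L^2_+(\R)$,
\[
\inf_{\abs\lambda=1}\norm{g-\lambda f}_{L^2(\R)}\le M(n)\,
\bigl\|\abs{\mathcal W_\beta g}-\abs{\mathcal W_\beta f}\bigr\|_{L^2(y^{-2}\dd x\dd y)} .
\]
As $n$ varies, these signals $f$ form a dense subspace of $L^2_+(\R)$.
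\end{corollary}

\begin{remark}
Let $(Z_j)_{j\ge1}$ be a random sequence whose finite-dimensional marginals are
circular log-concave. By Theorem~\ref{thm:poly}(b), the closed span of the
holomorphic polynomials of degree at most $n$ in the $Z_j$ does phase retrieval
with a uniform constant. Infinite-dimensional spaces with this property were
constructed in \cite{CDFF,CPT}, and the real spans of independent variables that
have it were characterized in \cite{ADRT}. Here no independence is assumed.
\end{remark}

\begin{remark}
Our method needs holomorphic functions, so it does not cover the higher Hermite
windows of \cite{BDPRT}. Unlike the results of that paper, ours have not been
formalized.
\end{remark}

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:coherent}}\label{sec:one}

\subsection{Outline of the proof}
If $\abs F$ is close to $1$, then $\overline F$ is close to $1/F$ on most of
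$\Omega$. If $1/F$ were holomorphic, $F$ would be nearly antiholomorphic, and
hence nearly constant. The obstacle is the zero set of $F$, about which we know
nothing. We deal with it in two steps.

\smallskip\noindent
\textbf{The $\bar\partial$ correction (Section~\ref{sec:dbar}).}\;
We cut off the poles of $1/F$ and restore holomorphy with H\"ormander's theorem.
The cutoff produces derivatives of $F$. These cancel exactly against the Levi
form of the extra weight $\log(1+\abs F^2)$, which is why neither derivatives nor
the dimension appear in the outcome. No symmetry is needed here.

\begin{theorem}[Approximate conjugation]\label{thm:conj}
Let $\mu$ satisfy Definition~\ref{def:admissible}(i), and let $F,G\in A^2(\mu)$
with $F\ne0$. There is a holomorphic function $H$ on $\Omega$ such that
\[
\int_\Omega\frac{\bigl|H-\overline GF^2/\overline F\bigr|^2}{\abs F^2+\abs G^2}\dd\mu
\le 50\,\bigl\|\abs G-\abs F\bigr\|_\mu^2 .
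\]
\end{theorem}

\noindent
\textbf{A circle estimate (Section~\ref{sec:circle}).}\;
On each orbit of the circle action, holomorphic and antiholomorphic functions
have only the constants in common. An outer function absorbs the denominator in
Theorem~\ref{thm:conj} and makes this quantitative.

\smallskip
Both devices have classical sources. Weights of this form occur in Skoda's
division theorem \cite{Sko}, and outer cutoffs are standard in the interpolation
theory of Hardy spaces \cite{Kis}. Working circle by circle with positive
frequencies follows \cite{BDPRT}.

\smallskip\noindent
\textbf{Notation.}\;
Let $\sigma$ be the Haar probability measure on the unit circle $\T$, let
$\norm\cdot_\T$ be the norm of $L^2(\sigma)$, and let $\Hd^p$ be the Hardy
spaces. The harmonic conjugate of a real function $a$ on $\T$ is denoted by
$a^*$. For a function $\Phi$ on $\Omega$ put $\Phi_z(\zeta)=\Phi(\zeta\cdot z)$.
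If $\mu$ is admissible, then
\begin{equation}\label{eq:slice}
\int_\Omega\Phi\dd\mu=\int_\Omega\int_\T\Phi_z\dd\sigma\dd\mu(z).
\end{equation}
If $F$ is holomorphic, $F_z$ is holomorphic near the closed unit disc, and
$F_z(\zeta)=\sum_{k\ge0}F^{[k]}(z)\zeta^k$ with polynomials $F^{[k]}$. For
$F\in A^2(\mu)$, \eqref{eq:slice} shows that $\int F\dd\mu=F(0)$ and that
$\Pi_nF=\sum_{k\le n}F^{[k]}$ is the orthogonal projection of $F$ onto
$\Pol_n(\mu)$.

\subsection{The $\bar\partial$ correction}\label{sec:dbar}
We use H\"ormander's estimate \cite{Hor} in the following form; see
\cite[Th\'eor\`emes~4.1 and~5.1]{Dem} and \cite{Blo}. Let $D\subseteq\C^d$ be
pseudoconvex, and let $\phi,\psi$ be plurisubharmonic on $D$, with $\psi$ smooth.
Let $\alpha=\sum\alpha_j\,\mathrm d\bar z_j$ be a continuous $\bar\partial$-closed
form, and let $Q\ge0$ be a continuous function such that
\[
\Bigl|\sum_j\alpha_j\bar\xi_j\Bigr|^2\le
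Q\sum_{j,k}\frac{\partial^2\psi}{\partial z_j\partial\bar z_k}\xi_j\bar\xi_k
\qquad(\xi\in\C^d).
\]
Then $\bar\partial u=\alpha$ has a solution with
\begin{equation}\label{eq:hormander}
\int_D\abs u^2e^{-\phi-\psi}\dd m\le\int_DQ\,e^{-\phi-\psi}\dd m,
\end{equation}
provided that the right-hand side is finite.

For a bounded function $\chi\in C^1(\C)$, define
\[
\Xi_\chi(s,w)=\chi(w/s)\,s^2\quad(s\ne0),\qquad \Xi_\chi(0,w)=0 .
\]
This function is continuous on $\C^2$, and $\Xi_\chi(cs,cw)=c^2\,\Xi_\chi(s,w)$
for $c\in\C$.

\begin{proposition}\label{prop:dbar}
Let $\mu$ satisfy Definition~\ref{def:admissible}(i). Let $S\ne0$ and $W$ be
holomorphic on $\Omega$, and let $\chi\in C^1(\C)$ be bounded. There is a
holomorphic function $H$ on $\Omega$ with
\[
\int_\Omega\frac{\abs{H-\Xi_\chi(S,W)}^2}{\abs S^2+\abs W^2}\dd\mu
\le\int_\Omega\bigl|(\bar\partial\chi)(W/S)\bigr|^2\,(\abs S^2+\abs W^2)\dd\mu .
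\]
\end{proposition}

\begin{proof}
We may assume that the right-hand side is finite. The set
$D=\Omega\setminus\{S=0\}$ is pseudoconvex. On $D$ the function $h=W/S$ is
holomorphic and $\phi=\varphi-\log\abs S^2$ is plurisubharmonic. The Levi form of
$\psi=\log(1+\abs h^2)$ is $(1+\abs h^2)^{-2}\abs{\sum_j\xi_j\partial_jh}^2$, and
the form $\alpha=\bar\partial(\chi\circ h)$ has coefficients
$(\bar\partial\chi)(h)\,\overline{\partial_jh}$. Thus \eqref{eq:hormander}
applies with $Q=\abs{(\bar\partial\chi)(h)}^2(1+\abs h^2)^2$. It gives $u$ such
that $\chi(h)-u$ is holomorphic on $D$ and
\[
\int_D\frac{\abs u^2\abs S^4}{\abs S^2+\abs W^2}\dd\mu
\le\int_D\abs{(\bar\partial\chi)(h)}^2(\abs S^2+\abs W^2)\dd\mu .
\]
Put $H=(\chi(h)-u)S^2$. Since $\varphi$ is locally bounded above,
$H\in L^2_{\rm loc}(\Omega)$. A locally square integrable holomorphic function
extends holomorphically across a complex hypersurface, so $H$ is holomorphic on
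$\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Let $\chi(w)=1/w$ for $\abs w\ge1$ and $\chi(w)=\bar w(2-\abs w^2)$ for
$\abs w\le1$. Then $\chi$ is bounded and $C^1$, with
$\bar\partial\chi=2(1-\abs w^2)_+$. Moreover, $\abs{\chi(w)-\bar w}$ equals
$\abs w(1-\abs w^2)$ inside the disc and $\abs w-\abs w^{-1}$ outside. Hence
\[
\abs{\bar\partial\chi}^2(1+\abs w^2)\le32\,(\abs w-1)^2,\qquad
\frac{\abs{\chi(w)-\bar w}^2}{1+\abs w^2}\le2\,(\abs w-1)^2 .
\]
Apply Proposition~\ref{prop:dbar} with $S=F$ and $W=G$. The triangle inequality
gives the result, with constant $(\sqrt{32}+\sqrt2)^2=50$.
\end{proof}

\subsection{A circle estimate}\label{sec:circle}

\begin{lemma}\label{lem:circle}
Let $g,h$ be holomorphic near the closed unit disc, with $\abs{g(0)}\le1$. Put
\[
\eps=\bigl\|\abs g-1\bigr\|_\T,\qquad
\eta^2=\int_\T\frac{\abs{h-\bar g}^2}{1+\abs g^2}\dd\sigma .
\]
Then $\norm{g-g(0)}_\T\le\sqrt2\,\eta+(2+2\sqrt2)\,\eps$.
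\end{lemma}

\begin{proof}
Write $c=g(0)$. Let $a=\log^+\abs g$ and $O=\exp(-a-ia^*)\in\Hd^\infty$. Then
\[
(1+\abs g^2)\abs O^2\le2,\qquad \abs{1-O}\le\min(2,\abs{a+ia^*}),\qquad
\norm{a+ia^*}_\T\le\sqrt2\,\eps .
\]
The function $(h-\bar c)(g-c)O$ lies in $\Hd^\infty$ and vanishes at the origin,
so it has mean zero. Therefore
\[
\Bigl|\int\abs{g-c}^2O\dd\sigma\Bigr|
=\Bigl|\int(\bar g-h)(g-c)O\dd\sigma\Bigr|\le\sqrt2\,\eta\,\norm{g-c}_\T .
\]
Since $\abs{g-c}\le(\abs g-1)_++2$, we also have
\[
\int\abs{g-c}^2\abs{1-O}\dd\sigma\le\norm{g-c}_\T\,\norm{(g-c)(1-O)}_\T
\le(2+2\sqrt2)\,\eps\,\norm{g-c}_\T .
\]
Adding the two estimates proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
Put $s=\norm F_\mu$, $t=\int\abs F\dd\mu$ and $b=\abs{F(0)}$, so that
$b\le t\le s$. We may assume $F\ne0$. We claim that
\begin{equation}\label{eq:variance}
s^2-b^2\le\Gamma^2(s^2-t^2),\qquad \Gamma=12+2\sqrt2 .
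\end{equation}
In words, the variance of $F$ is at most $\Gamma^2$ times the variance of
$\abs F$. By homogeneity it suffices to prove this when $t=1$. Apply
Theorem~\ref{thm:conj} to the pair $(1,F)$, and then Lemma~\ref{lem:circle} to
$F_z$ and $H_z$. Taking $L^2(\mu)$ norms in $z$ and using \eqref{eq:slice}, we get
\[
\norm{F-F(0)}_\mu\le\bigl(\sqrt2\sqrt{50}+2+2\sqrt2\bigr)\bigl\|\abs F-1\bigr\|_\mu,
\]
which is \eqref{eq:variance}.

For general $F$, \eqref{eq:variance} gives $s-b\le2\Gamma^2(s-t)$. Hence
\[
\inf_{\abs\lambda=1}\norm{F-\lambda}_\mu^2=(s-1)^2+2(s-b)
\le2\Gamma^2\bigl[(s-1)^2+2(s-t)\bigr]=2\Gamma^2\bigl\|\abs F-1\bigr\|_\mu^2 .
\]
Finally, $\sqrt2\,\Gamma=12\sqrt2+4<21$.\qed

\subsection{Proof of Theorem~\ref{thm:coherent}}
By invariance of Haar measure we may take $f_0=v$, and we may assume $\dim V>1$.
We use the standard description of the highest weight orbit
\cite[Sections~23.3 and~23.4]{FH}. The orbit $X=K[v]\subseteq\mathbb P(V)$ is a
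compact complex manifold. Let $\mathfrak n\cong\C^d$ be the sum of the negative
root spaces that do not annihilate $v$, with coordinates given by root vectors.
Then $v(z)=\exp(\mathrm d\pi(z))v$ is a polynomial in $z\in\mathfrak n$, and
$z\mapsto[v(z)]$ is a biholomorphism onto the complement of a proper subvariety
of $X$.

Let $\omega$ be the invariant probability measure of $X$, read in this chart, and
set
\[
F_f(z)=\langle v(z),f\rangle,\qquad \dd\mu=\dim V\,\norm{v(z)}^{-2}\dd\omega .
\]
As $v(z)-v$ is a sum of vectors of lower weight, $F_v=1$. If $[\pi(k)v]=[v(z)]$,
then $\abs{Tf(k)}=\sqrt{\dim V}\,\abs{F_f(z)}/\norm{v(z)}$. Thus $\mu$ is a
probability measure, $f\mapsto F_f$ is an antilinear isometry into $A^2(\mu)$,
and
\[
\bigl\|\abs{Tf}-\abs{Tv}\bigr\|_{L^2(K)}=\bigl\|\abs{F_f}-1\bigr\|_\mu .
\]
By Theorem~\ref{thm:one}, it remains to show that $\mu$ is admissible on
$\Omega=\C^d$.

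Choose a basis of the Lie algebra of $K$ that is orthonormal for an
$\operatorname{Ad}$-invariant inner product. It induces holomorphic vector fields
$\xi_1,\dots,\xi_r$ on $X$, which span every tangent space. The tensor
$\sum_j\xi_j\otimes\bar\xi_j$ is $K$-invariant, so it is dual to an invariant
Hermitian metric. Regard the $\xi_j(z)$ as the columns of a $d\times r$ matrix
$\xi(z)$. The density of $\omega$ is then a constant multiple of
$1/\det(\xi\xi^*)$. By the Cauchy--Binet formula, $\dd\mu=e^{-\varphi}\dd m$ with
\[
\varphi(z)=\log\norm{v(z)}^2+\log\sum_{\abs I=d}\abs{\det\xi_I(z)}^2+\text{const}.
\]
The logarithm of a sum of squared moduli of holomorphic functions is
plurisubharmonic, so $\varphi$ is plurisubharmonic.

In our chart the maximal torus acts by the adjoint action on $\mathfrak n$. This
action preserves $\omega$, $m$ and $\norm{v(z)}$, and hence $\varphi$. The
circle subgroup defined by minus the sum of the positive coroots acts on each
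negative root space by a positive integer power. This gives condition (ii) of
Definition~\ref{def:admissible}.\qed

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

\subsection{Outline of the proof}
The proof splits into two independent statements. In this section, $C_n$ and
$c_n$ are positive constants that depend only on $n$.

\smallskip\noindent
\textbf{Removing high degrees (Sections~\ref{sec:circles} and~\ref{sec:liouville}).}\;
A function whose modulus is close to that of a polynomial is itself close to a
polynomial, uniformly over all admissible measures.

\begin{proposition}\label{prop:liouville}
For $n\ge0$ and $\kappa>0$ there is $C(n,\kappa)<\infty$ such that, for every
admissible $\mu$, every $P\in\Pol_n(\mu)$ and every $G\in A^2(\mu)$,
\[
\norm{G-\Pi_nG}_\mu\le\kappa\norm{G-P}_\mu+C(n,\kappa)\,\bigl\|\abs G-\abs P\bigr\|_\mu .
\]
\end{proposition}

\noindent
\textbf{Separating orthogonal polynomials (Section~\ref{sec:separation}).}\;
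This is the only place where log-concavity is used.

\begin{proposition}\label{prop:separation}
If $\mu$ is circular log-concave and $A,B\in\Pol_n(\mu)$ are orthonormal, then
$\bigl\|\abs A-\abs B\bigr\|_\mu\ge c_n$.
\end{proposition}

Both proofs start from the identity
\begin{equation}\label{eq:cayley}
\im\frac{i(A-B)}{A+B}=\frac{\abs A^2-\abs B^2}{\abs{A+B}^2}.
\end{equation}
It turns two functions with nearly equal moduli into a nearly real meromorphic
function. Proposition~\ref{prop:dbar} then lets us compose that function with a
smooth bump and stay close to a holomorphic function, which is very restrictive.

To extend bumps off the real line, fix a real function
$\theta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. The usual \emph{almost
analytic extension} of a real function $\chi_0\in C_c^\infty(\R)$ is
$\chi(x+iy)=(\chi_0(x)+iy\chi_0'(x))\theta(y)$. It satisfies
\begin{equation}\label{eq:almost}
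\abs{\bar\partial\chi(w)}+\abs{\chi(w)-\chi_0(\re w)}\le C(\chi_0)\,\abs{\im w}
\qquad(w\in\C).
\end{equation}

\subsection{The orthogonal reduction}
We first deduce the theorem from the two propositions. The next lemma is a form
of the orthogonal reduction of \cite{FOPT}; we include a proof.

\begin{lemma}\label{lem:orth}
Let $E\subseteq L^2(\mu)$ be a subspace and $0<c\le1$. Suppose that
$\bigl\|\abs A-\abs B\bigr\|_\mu\ge c$ for all orthonormal $A,B\in E$. Then
$\inf_{\abs\lambda=1}\norm{G-\lambda P}_\mu\le6c^{-2}\bigl\|\abs G-\abs P\bigr\|_\mu$
for all $P,G\in E$.
\end{lemma}

\begin{proof}
We may assume that $P,G$ are linearly independent and $\langle G,P\rangle\ge0$.
Diagonalizing the operator $\langle\cdot,G\rangle G-\langle\cdot,P\rangle P$
gives orthonormal $A,B\in E$ and $\alpha,\beta>0$ with
\[
Q:=\abs G^2-\abs P^2=\alpha\abs A^2-\beta\abs B^2,\qquad
\alpha+\beta=\norm{G-P}_\mu\norm{G+P}_\mu .
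\]
We have $\abs{\alpha-\beta}\le\norm Q_{L^1}$ and
$\norm{\abs A^2-\abs B^2}_{L^1}\ge c^2$. Since
$2Q=(\alpha+\beta)(\abs A^2-\abs B^2)+(\alpha-\beta)(\abs A^2+\abs B^2)$, it
follows that
\[
c^2(\alpha+\beta)\le4\norm Q_{L^1}
\le4\sqrt2\,\bigl\|\abs G-\abs P\bigr\|_\mu\norm{G+P}_\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The space $\Pol_n(\mu)$ is finite-dimensional, and polynomials with the same
modulus on $\Omega$ are proportional. By compactness, Lemma~\ref{lem:orth}
applies to $\Pol_n(\mu)$ with some $c=c(\mu,n)$. If $\mu$ is circular
log-concave, Proposition~\ref{prop:separation} allows $c$ to depend only on $n$.
Put $\Lambda=6c^{-2}$.

Multiply $G$ by a unimodular constant so that $\lambda=1$ is optimal. Write
$\eps=\norm{\abs G-\abs P}_\mu$ and $D=\norm{G-\Pi_nG}_\mu$. Applying the lemma to
$P$ and $\Pi_nG$ gives
\[
\norm{G-P}_\mu\le D+\Lambda(\eps+D).
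\]
Now use Proposition~\ref{prop:liouville} with $\kappa=1/(2+2\Lambda)$, and move
the term $\frac12\norm{G-P}_\mu$ to the left.
\end{proof}

\subsection{Circle estimates}\label{sec:circles}
Throughout this subsection, $p$ is a polynomial in one variable of degree at most
$n$ with no zeros on $\T$, and $g,h$ are holomorphic near the closed unit disc.
Put
\[
\eps=\bigl\|\abs g-\abs p\bigr\|_\T,\qquad
\eta^2=\int_\T\frac{\abs{h-\bar gp^2/\bar p}^2}{\abs p^2+\abs g^2}\dd\sigma .
\]
The zeros of $p$ may be arbitrarily close to $\T$, and our constants must not
depend on their position.

Let $B$ be the Blaschke product formed with the zeros of $p$ in the disc. Set
$\Theta=\zeta^{n+1}B^2$ and $\Km_\Theta=\Hd^2\ominus\Theta\Hd^2$. This model
space contains $p$, has dimension at most $3n+1$, and consists of rational
functions of degree at most $3n+1$. It has an orthonormal basis, the
Takenaka--Malmquist basis \cite{GMR}, whose elements have the form
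\begin{equation}\label{eq:takenaka}
k_aB',\qquad k_a(\zeta)=\frac{\sqrt{1-\abs a^2}}{1-\bar a\zeta},\quad\abs a<1,
\end{equation}
with $B'$ a Blaschke product of degree at most $3n$.

\begin{lemma}\label{lem:model}
In $L^2(\sigma)$ we have $\dist(g,\Km_\Theta)\le C_n(\eps+\eta)$.
\end{lemma}

\begin{proof}
Let $q=2n+2$. For an arc $I$, a point $b\in\C$ and $0<\gamma<1$, the mean of
$\abs{\zeta-b}^{-\gamma}$ over $I$ is at most
$C_\gamma(\sup_I\abs{\zeta-b})^{-\gamma}$. Factoring $p$ and using H\"older's
inequality, we see that the mean of $\abs p^{-2/(q-1)}$ over $I$ is at most
$C_n(\sup_I\abs p)^{-2/(q-1)}$. Thus $\abs p^2$ is a Muckenhoupt $A_q$ weight with
characteristic at most $C_n$. By the Hunt--Muckenhoupt--Wheeden theorem
\cite{HMW}, harmonic conjugation has norm at most $C_n$ on
$L^q(\abs p^2\dd\sigma)$.

Put $a=\log^+\abs{g/p}$, $O=\exp(-a-ia^*)$ and $O_1=1-(1-O)^{n+1}$. Since
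$\abs{O_1}\le2^{n+1}\abs O$,
\begin{equation}\label{eq:O1}
(\abs p^2+\abs g^2)\abs{O_1}^2\le C_n\abs p^2 .
\end{equation}
As $(\log s)^q\le C_n(s-1)^2$ for $s\ge1$, we also have
\[
\int\abs p^2\abs{1-O_1}^2\dd\sigma\le\int\abs p^2\abs{a+ia^*}^q\dd\sigma
\le C_n\int\abs p^2a^q\dd\sigma\le C_n\eps^2 .
\]
Together with $\abs{1-O_1}\le2^{n+1}$, this gives $\norm{g(1-O_1)}_\T\le C_n\eps$.

Let $f\in\Theta\Hd^2$ have norm one. On $\T$, the function $\zeta^{n+1}\bar p$ is
a polynomial vanishing at $0$, and $B^2/p^2$ is holomorphic near the closed disc.
Hence $h\bar pfO_1/p^2$ has mean zero. By \eqref{eq:O1},
\[
\Bigl|\int\bar gfO_1\dd\sigma\Bigr|
=\Bigl|\int\Bigl(\frac{\bar gp^2}{\bar p}-h\Bigr)\frac{\bar p}{p^2}fO_1\dd\sigma\Bigr|
\le C_n\eta .
\]
Therefore $\abs{\langle f,g\rangle}\le C_n(\eps+\eta)$, as required.
\end{proof}

We next improve $\Km_\Theta$ to $\C p$. Fix a real function
$\chi_0\in C_c^\infty(\R)$, supported in $\{1/2\le\abs x\le3\}$, such that
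\[
\chi_0(x)=e^x\qquad\text{for }1\le\abs x\le2 .
\]
Its almost analytic extension $\chi$ is supported in $\{1/2\le\abs w\le4\}$.
Write $\Xi=\Xi_\chi$. Suppose that for each $t\in2^\Z$ we are given a function
$h_t$, holomorphic near the closed disc, and put
\[
\eta_t^2=\int_\T\frac{\bigl|h_t-\Xi\bigl(t(g+p),\,i(g-p)\bigr)\bigr|^2}
{t^2\abs{g+p}^2+\abs{g-p}^2}\dd\sigma,\qquad
\tau^2=\eps^2+\eta^2+\sum_{t\in2^\Z}\frac{\eta_t^2}{(1+t)^2}.
\]

\begin{lemma}\label{lem:rigid}
For every $\kappa>0$ there is $C(n,\kappa)<\infty$ such that
\[
\dist(g,\C p)\le\kappa\norm{g-p}_\T+C(n,\kappa)\,\tau .
\]
\end{lemma}

\begin{proof}
Suppose not. Multiplying $p,g$ by a constant, and $h,h_t$ by its square, we
obtain a sequence of data such that $u_j=g_j-p_j$ satisfies
\[
\norm{u_j}_\T=1,\qquad \dist(u_j,\C p_j)\ge\kappa,\qquad\tau_j\to0 .
\]
We pass to subsequences without comment. We will use the following fact: an
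$L^2(\sigma)$-bounded sequence of rational functions of bounded degree has a
subsequence that converges a.e., and hence weakly, to a rational function. To see
this, normalize the denominators to have supremum $1$ on $\T$. The numerators
are then bounded as well.

\smallskip\noindent
\emph{Step 1: Choosing a scale on the circle.}\;
By Lemma~\ref{lem:model},
\[
u_j=r_j+c_jp_j+o(1)\quad\text{in }L^2(\sigma),\qquad
r_j\in\Km_{\Theta_j},\quad r_j\perp p_j,
\]
where $\norm{r_j}_\T\le1$, $\norm{c_jp_j}_\T\le1$ and
$\liminf\norm{r_j}_\T\ge\kappa$. Choose a basis element \eqref{eq:takenaka} with
$\abs{\langle r_j,k_{a_j}B_j'\rangle}\ge\norm{r_j}_\T/\sqrt{3n+1}$. Put
\[
\ell_j(\zeta)=1+\bar a_j\zeta,\qquad \phi_j(\zeta)=\frac{\zeta+a_j}{\ell_j(\zeta)},
\qquad \tilde f=(f\circ\phi_j)\,k_{-a_j}.
\]
Since $\phi_j'=k_{-a_j}^2$, the map $f\mapsto\tilde f$ is unitary on
$L^2(\sigma)$. It sends $k_{a_j}B_j'$ to the Blaschke product
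$B_j'\circ\phi_j$. These products converge a.e.\ and boundedly, hence in
$L^2(\sigma)$. It follows that $\tilde r_j$ converges a.e.\ and weakly to a
\emph{nonzero} rational function $r\in L^2(\sigma)$.

\smallskip\noindent
\emph{Step 2: The limiting quotient is not constant.}\;
We can write $s_j\tilde p_j=q_j/\ell_j^{n+1}$, where $s_j>0$ and $q_j$ is a
polynomial of degree at most $n$ with $\norm{q_j}_\T=1$. Let $a_j\to a$,
$q_j\to q$ and $\ell=1+\bar a\zeta$. Then
\[
s_j\tilde p_j\to p_\infty:=q/\ell^{n+1}\qquad\text{a.e.}
\]
Since $\norm{s_j\tilde p_j}_\T\ge2^{-n-1}$, the numbers $c_j/s_j$ are bounded.
Hence $\tilde u_j\to u:=r+cp_\infty$ a.e.\ for some $c\in\C$.

If $\abs a=1$, then $p_\infty$ has a pole on $\T$ and is not in $L^2(\sigma)$. If
$\abs a<1$, then $s_j\tilde p_j\to p_\infty$ uniformly, so $r\perp p_\infty$. In
both cases $r\notin\C p_\infty$, and so $u/p_\infty$ is not constant.

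\smallskip\noindent
\emph{Step 3: Choosing a scale for the values.}\;
As $\eps_j\to0$, we may assume that
$\rho_j:=\abs{\tilde g_j}-\abs{\tilde p_j}\to0$ a.e.\ and in $L^2(\sigma)$. If
$s_j\to\infty$, then $\tilde p_j\to0$ a.e., which forces $u=0$. So we may assume
$s_j\to s\in[0,\infty)$. Then
\[
s_j(\tilde g_j+\tilde p_j)\to S:=2p_\infty+su\qquad\text{a.e.}
\]
By Step 2, $S\ne0$ and $R=iu/S$ is a nonconstant rational function. It is real on
$\T$, because
\[
\re(u\bar S)=\lim_j\rho_j\,s_j(\abs{\tilde g_j}+\abs{\tilde p_j})=0\qquad\text{a.e.}
\]
Choose $t_j\in2^\Z$ with $t_j/s_j\to b\in(0,\infty)$. After multiplying all $t_j$
by a fixed power of $2$, we have $1<\abs{R/b}<2$ on some arc. The $t_j$ are
bounded, so the errors $\eta_{t_j}$ of the $j$th data tend to zero.

\smallskip\noindent
\emph{Step 4: The contradiction.}\;
Put
\[
S_j=\ell_j^{n+1}t_j(\tilde g_j+\tilde p_j),\qquad
W_j=i\ell_j^{n+1}\tilde u_j,\qquad
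f_j=\ell_j^{2n+2}k_{-a_j}^2\,(h_{t_j}\circ\phi_j)\in\Hd^1 .
\]
The homogeneity of $\Xi$ and a change of variables give
\[
\int_\T\frac{\abs{f_j-\Xi(S_j,W_j)}^2}{\abs{S_j}^2+\abs{W_j}^2}\dd\sigma
\le4^{n+1}\eta_{t_j}^2\to0 .
\]
The $W_j$ are bounded in $L^2(\sigma)$. The functions $\abs{S_j}^2$ are uniformly
integrable, since
\[
\abs{S_j}\le2(t_j/s_j)\abs{q_j}+2^{n+1}t_j\abs{\rho_j}.
\]
By Cauchy--Schwarz, $f_j-\Xi(S_j,W_j)\to0$ in $L^1(\sigma)$. As
$\abs{\Xi(S_j,W_j)}\le C\abs{S_j}^2$, Vitali's theorem shows that
$\Xi(S_j,W_j)\to\chi_0(R/b)(b\ell^{n+1}S)^2$ in $L^1(\sigma)$. This limit
therefore lies in $\Hd^1$.

Clearing denominators, $\chi_0(R/b)Q^2\in\Hd^1$ for some nonzero polynomial $Q$.
Then $\chi_0(R/b)\abs Q^4$ is real and its spectrum is bounded below, so it is a
trigonometric polynomial. Hence $e^{R/b}$ agrees with a rational function on an
arc. This is impossible, because $e^{R/b}$ has an essential singularity at each
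pole of $R$ on the Riemann sphere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:liouville}}\label{sec:liouville}
We may assume that $P\ne0$ and $G\ne-P$. Let $H$ be given by
Theorem~\ref{thm:conj} for the pair $(P,G)$. For $t\in2^\Z$, let $H_t$ be given by
Proposition~\ref{prop:dbar} with $S=t(G+P)$, $W=i(G-P)$ and the function $\chi$
fixed above.

The integrand on the right-hand side of that proposition vanishes outside
\[
E_t=\bigl\{\tfrac t2\abs{G+P}\le\abs{G-P}\le4t\abs{G+P}\bigr\}.
\]
On $E_t$ we have $\abs W\le4\abs S$ and $\abs G+\abs P\le(1+4t)\abs{G+P}$. By
\eqref{eq:cayley} and \eqref{eq:almost}, the integrand is thus at most
$C(1+t)^2(\abs G-\abs P)^2$, with $C$ absolute. Almost every point lies in at
most four of the sets $E_t$.

Let $\tau(z)$ be the quantity $\tau$ formed from $P_z$, $G_z$, $H_z$ and the
functions $(H_t)_z$. Summing over $t$ and using \eqref{eq:slice}, we obtain
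\[
\int\tau(z)^2\dd\mu(z)\le C\,\bigl\|\abs G-\abs P\bigr\|_\mu^2 .
\]
The set $\T\cdot\{P=0\}$ has real dimension at most $2d-1$. Hence, for a.e.\ $z$,
the polynomial $P_z$ has no zeros on $\T$. Since $\deg P_z\le n$,
Lemma~\ref{lem:rigid} gives
\[
\norm{(G-\Pi_nG)_z}_\T\le\dist(G_z,\C P_z)
\le\kappa\norm{G_z-P_z}_\T+C(n,\kappa)\tau(z).
\]
Taking $L^2(\mu)$ norms in $z$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:separation}}\label{sec:separation}
We use the dimension-free inequalities of Carbery and Wright
\cite[Theorems~7 and~8]{CW}. Let $\mu$ be a log-concave probability measure, and
let $R\ne0$ be a real or complex polynomial of degree at most $N\ge1$ in the real
coordinates. Then, for $1\le q<\infty$ and $\delta>0$,
\begin{equation}\label{eq:CW}
\norm R_{L^q(\mu)}\le C(N,q)\norm R_{L^1(\mu)},\qquad
\mu\bigl\{\abs R\le\delta\norm R_{L^1(\mu)}\bigr\}\le C(N)\,\delta^{1/N}.
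\end{equation}

Put $\eps=\norm{\abs A-\abs B}_\mu$, $S=A+B$, $W=i(A-B)$ and $w=W/S$. The
polynomials $S$ and $W$ are orthogonal and have norm $\sqrt2$. Set
$Y=\abs S+\abs W\ge\abs A+\abs B$. Then \eqref{eq:cayley} gives
\begin{equation}\label{eq:imw}
\abs{\im w}\,\abs S^2\le\bigl|\abs A-\abs B\bigr|\,Y .
\end{equation}
The function $Y^\sharp=\sum_{k\le n}(\abs{S^{[k]}}+\abs{W^{[k]}})$ satisfies
$\sup_\T Y_z\le Y^\sharp(z)$, and $\norm{Y^\sharp}_{L^6(\mu)}\le C_n$ by
\eqref{eq:CW}.

\smallskip\noindent
\emph{Step 1: A function that vanishes on half of the space.}\;
For every $x\in\R$ we have $\norm{W-xS}_\mu\ge\sqrt2$. By \eqref{eq:CW} and
Chebyshev's inequality, there are $L\ge1$ and $0<\delta\le1/3$, depending only on
$n$, such that
\[
\mu\{\abs w\le L\}\ge\tfrac12,\qquad
\mu\{\abs{w-x}\le3\delta\}\le\tfrac12\quad\text{for all }x\in\R .
\]
By the pigeonhole principle, $\mu\{\abs{\re w-x_0}\le\delta\}\ge c_n$ for some
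$x_0\in[-L,L]$.

Fix a smooth function $\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported
in $[-2,2]$. In this subsection, $\chi$ denotes its almost analytic extension
composed with the map $w\mapsto(w-x_0)/\delta$. It is supported in the disc of
radius $3\delta$ about $x_0$, and it satisfies \eqref{eq:almost} with
$\chi_0=\chi|_\R$ and constant $C_n$. The real function
\[
f=\re\chi(w)\,\abs S^4
\]
vanishes on a set of measure at least $1/2$. By \eqref{eq:almost} and
\eqref{eq:imw}, $f$ differs from $\chi_0(\re w)\abs S^4$ by at most $C_n\eps$ in
$L^1(\mu)$. By \eqref{eq:CW}, $\abs S\ge c_n$ on at least half of the set
$\{\abs{\re w-x_0}\le\delta\}$. Hence
\begin{equation}\label{eq:lower}
\norm f_{L^1(\mu)}\ge c_n-C_n\eps .
\end{equation}

\noindent
\emph{Step 2: This function is close to a polynomial.}\;
Where $\bar\partial\chi(w)\ne0$ we have $Y\le(L+2)\abs S$. By \eqref{eq:imw}, the
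right-hand side in Proposition~\ref{prop:dbar} is therefore at most $C_n\eps^2$.
Let $H$ be the resulting holomorphic function, and put
\[
E=H\overline S^2-f=\bigl(H-\chi(w)S^2\bigr)\overline S^2+i\im\chi(w)\,\abs S^4 .
\]
Then $\abs E\le Y^3e$ for a function $e$ with $\norm e_\mu\le C_n\eps$.
Consequently,
\[
\int\norm{E_z}_\T\dd\mu(z)\le\int Y^\sharp(z)^3\norm{e_z}_\T\dd\mu(z)\le C_n\eps .
\]

The function $(H\overline S^2)_z$ has no frequencies below $-2n$. So the part of
$f_z$ with frequencies below $-2n$ has norm at most $\norm{E_z}_\T$. Since $f_z$
is real, the same holds for its part with frequencies above $2n$. Define
\[
R=\sum_{l=0}^{2n}\ \sum_{k=0}^{l+2n}H^{[k]}\,\overline{(S^2)^{[l]}} .
\]
This is a polynomial of degree at most $6n$ in the real coordinates, and $R_z$ is
the part of $(H\overline S^2)_z$ with frequencies in $[-2n,2n]$. Thus
$\norm{f_z-R_z}_\T\le2\norm{E_z}_\T$, and \eqref{eq:slice} gives
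\[
\norm{f-R}_{L^1(\mu)}\le C_n\eps .
\]

\noindent
\emph{Step 3: Completing the proof.}\;
As $f$ vanishes on a set of measure at least $1/2$, Markov's inequality gives
$\abs R\le C_n\eps$ on a set of measure at least $1/4$. By \eqref{eq:CW},
$\norm R_{L^1(\mu)}\le C_n\eps$, and so $\norm f_{L^1(\mu)}\le C_n\eps$.
Comparing with \eqref{eq:lower} yields $\eps\ge c_n$.\qed

\section{Comments, applications and extensions}

\subsection{Proof of Corollary~\ref{cor:wavelet}}
We use the Fourier transform
$\widehat g(\xi)=(2\pi)^{-1/2}\int g(t)e^{-it\xi}\dd t$. With $s=x+iy$,
Plancherel's theorem gives
\[
\mathcal W_\beta g(x,y)=c_\beta\,y^{\beta+1/2}\Phi_g(s),\qquad
\Phi_g(s)=\int_0^\infty\widehat g(\xi)\,\xi^\beta e^{is\xi}\dd\xi .
\]
Put $z=(s-i)/(s+i)$ and $F_g(z)=c\,(s+i)^{2\beta+1}\Phi_g(s)$. Let $\mu_\beta$ be
the probability measure on the unit disc with density proportional to
$(1-\abs z^2)^{2\beta-1}$. It is circular log-concave when $\beta\ge1/2$.

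We have $1-\abs z^2=4y\abs{s+i}^{-2}$ and $\dd m(z)=4\abs{s+i}^{-4}\dd m(s)$. So,
for a suitable $c$, the map $g\mapsto F_g$ is an isometry into $A^2(\mu_\beta)$,
and
\[
\bigl\|\abs{F_g}-\abs{F_f}\bigr\|_{\mu_\beta}
=\bigl\|\abs{\mathcal W_\beta g}-\abs{\mathcal W_\beta f}\bigr\|_{L^2(y^{-2}\dd x\dd y)} .
\]
If $\widehat f=\xi^k\widehat\psi$, then $\Phi_f$ is a multiple of
$(s+i)^{-2\beta-k-1}$, and $F_f$ is a multiple of $(1-z)^k$. The estimate now
follows from Theorem~\ref{thm:poly}(b). Density follows from the completeness of
the Laguerre functions.\qed

\subsection{The hypotheses and the constants}\label{sec:sharp}
The following examples show what limits the uniform statements.
\begin{enumerate}[(i)]
\item \emph{The size of the constant.} For the uniform measure on the disc,
$F=\sqrt2\,z$ shows that the constant in Theorem~\ref{thm:one} is at least
$(1-2\sqrt2/3)^{-1/2}=\sqrt3+\sqrt6>4$.
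\item \emph{Plurisubharmonicity.} The radial densities $\frac{k+1}\pi\abs z^{2k}$
on the disc concentrate near $\T$. Taking $F=z$ shows that $C(1)\to\infty$ as
$k\to\infty$.
\item \emph{Symmetry.} The uniform measure on $(0,2\pi)\times(-\delta,\delta)$ is
log-concave. Taking $F=e^{iz}$ shows that $C(1)\to\infty$ as $\delta\to0$.
\item \emph{Log-concavity in Theorem~\ref{thm:poly}(b).} The uniform measure on
$\{\abs{z_1}<1,\ \abs{z_2}<1,\ \abs{z_1z_2}<\delta\}$ is admissible. The
polynomials $z_1\pm z_2$ are orthogonal, with squared norm of order
$1/\log(1/\delta)$, while their moduli differ by at most $2\sqrt\delta$. So part
(b) fails for general admissible measures, already when $n=1$ and $d=2$.
\item \emph{The degree.} For the Gaussian measure on $\C$, the orthogonal pair
$1\pm z^n/\sqrt{n!}$ shows that $M(n)$ grows at least exponentially.
\end{enumerate}

\subsection{Geometric rigidity and further questions}
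Let $u$ be a primitive of a holomorphic function $F$ on a simply connected planar
domain. Then $\dist(\nabla u,SO(2))=\sqrt2\,\bigl|\abs F-1\bigr|$. For area
measure on a bounded Lipschitz domain of this kind, stability at the constant
function is therefore a special case of the rigidity estimate of Friesecke, James
and M\"uller \cite{FJM}, with a constant that depends on the domain.
Theorem~\ref{thm:one} may be read as a holomorphic rigidity estimate with a
constant that is uniform over admissible measures. We close with three questions.

\begin{enumerate}
\item Is $\sqrt3+\sqrt6$ the best constant in Theorem~\ref{thm:one}? That is, is
the disc the worst admissible measure?
\item Can one take $M(n)\le C^{n+1}$ in Theorem~\ref{thm:poly}(b), for all
circular log-concave measures at once?
\item Theorem~\ref{thm:conj} needs no symmetry. For a general log-concave measure
on $\C^d$, is $C(1)$ bounded in terms of the condition number of its real
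covariance matrix alone?
\end{enumerate}

\end{document}
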